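# On the Exceptional Role of $L_2$ and $L_\infty$ among Rearrangement-Invariant Norms in Nonlinear Approximation

Claude

*Autonomous unpublished manuscript*

Let $C(T)$ carry a norm which is rearrangement-invariant with respect to an atomless measure and is a multiple of neither the $L_2$-norm nor the maximum norm. We prove an alternative for every connected, immersed $C^1$ family with at least two parameters: either the family is an open part of an affine space, or all functions in some nonempty open set have a locally best approximation which is not best. The alternative fails in both excluded norms. If the norm is moreover not equivalent to the maximum norm, no smoothness is needed: a locally compact set is free of such spurious solutions exactly when it is open in its convex hull.

## 1. INTRODUCTION

DEFINITION 1.1. Let $T\subset\mathbb R^n$ be compact, and let $\mu$ be an atomless Borel probability measure with support $T$. A norm $N$ on the real space $C(T)$ is called *rearrangement-invariant* if it is the restriction of a rearrangement-invariant Banach function norm over $(T,\mu)$ in the sense of [3].

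Thus $N(g)$ depends only on the distribution of $|g|$. Examples are the norms $\|\cdot\|_q$ of $L_q(\mu)$, $1\le q\le\infty$, the Orlicz, Lorentz, and Marcinkiewicz norms, and their sums and maxima. Throughout, $N$ is such a norm with $N(1)=1$, so that $N\le\|\cdot\|_\infty$. Topological notions in $C(T)$ refer to $\|\cdot\|_\infty$.

For an open set $A\subseteq\mathbb R^p$, a map $F:A\to C(T)$, and $f\in C(T)$, consider the problem

$$\text{minimize } z(a)=N(f-F(a))\text{ over } a\in A. \tag{1.1}$$

DEFINITION 1.2. $F(a)$ is a *locally best* approximation to $f$ if $a$ is a local minimizer of $z$. It is *spurious* if $a$ is a local but not a global minimizer. For differentiable $F$, the point $a$ is *stationary* if $N(f-F(a)-F'(a)h)\ge z(a)$ for all $h\in\mathbb R^p$. The first two terms are used in the same way for the minimization of $N(f-\cdot)$ over a subset of $C(T)$.

Reemtsen [12] proved, for an arbitrary norm and under a compactness assumption, that a broad class of linearization methods leads to stationary points. His Remark 3.2 points out that very restrictive assumptions are needed to conclude even local optimality. One would like to know for which norms and families such a method can be trusted to solve (1.1).

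In the maximum norm, rational functions and exponential sums on an interval have no spurious solutions [4]. In the $L_2$-norm, spheres have none. We show that these are the only two rearrangement-invariant norms in which this can happen for a curved family, provided that the family is connected, immersed, and has at least two parameters (Theorem 3.2). The norm need not be smooth or strictly convex. Earlier convexity theorems [8, 14, 15] assume uniqueness of best approximations or the sun property, and they do not separate $L_2$ from the other smooth norms. To our knowledge the result is new already for $L_q$.

Section 2 introduces a class of limits of distance functions and gives a general criterion in terms of it. Section 3 finds members of this class for each norm and states the main theorems. Section 4 discusses earlier work and the sharpness of the assumptions. Quoted results are collected in Appendix 1, and the proofs in Appendix 2.

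## 2. A GENERAL CRITERION

For $\varphi\in C(T)$ we write $\ell_\varphi(u)=\int\varphi u\,d\mu$.

DEFINITION 2.1. $\mathcal D$ is the class of continuous functions $q:C(T)\to\mathbb R$ which on every compact set are uniform limits of functions $\alpha N(f-\cdot)+\beta$ with $f\in C(T)$, $\alpha>0$, $\beta\in\mathbb R$.

The members of $\mathcal D$ are convex. The class is closed under uniform convergence on compact sets. With $q$ it contains $\alpha q(u_0+\lambda\,\cdot)+\beta$ for $\alpha,\lambda>0$, $\beta\in\mathbb R$, and $u_0\in C(T)$.

DEFINITION 2.2. Let $M\subseteq M_1\subseteq C(T)$, where $M$ is nonempty and locally compact. Boundaries are taken relative to $M$, and $\min\varnothing=+\infty$.

(a) A compact set $B\subseteq M$ is a *well* of $q$ if $\min_Bq<\min_{\partial B}q$. It is a *trap* if in addition $q(u_1)<\min_Bq$ for some $u_1\in M_1$.

(b) $(M,M_1)$ is *trap-free* if no function $N(f-\cdot)$, $f\in C(T)$, has a trap.

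(c) $\varphi\in C(T)$ is a *proximal normal* at $u_0\in M$ if, for some $C$, we have $\ell_\varphi(u-u_0)\le C\|u-u_0\|_1^2$ for all $u\in M$ near $u_0$.

(d) $(M,M_1)$ has the *support property* if $\ell_\varphi(u-u_0)\le0$ for all such $u_0,\varphi$ and all $u\in M_1$.

*Remark* 2.1. A trap survives perturbations which are uniformly small on $B\cup\{u_1\}$. Hence the $f$ for which $N(f-\cdot)$ has a given trap form an open set. For the same reason, if $(M,M_1)$ is trap-free, then

$$\min_Bq=\inf_{M_1}q\qquad\text{for every }q\in\mathcal D\text{ and every well }B\text{ of }q. \tag{2.1}$$

LEMMA 2.1. *If $(M,M_1)$ has the support property, then $M$ is relatively open in $\operatorname{conv}M_1$.*

LEMMA 2.2. *Let $q$ be continuous and have disjoint sets of minimizers on two nonempty compact sets $B_1,B_2\subset C(T)$. Then there is a $\varphi$ such that the minima of $q+\delta\ell_\varphi$ on $B_1$ and $B_2$ differ for all small $\delta>0$.*

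The next theorem shows that a curved set cannot be free of traps for a whole neighborhood of weighted $L_2$-norms. Let $C_0=\{k\in C(T)\mid\int k\,d\mu=0\}$.

THEOREM 2.1. *Suppose there are $c,\eta>0$ and a finite measure $\omega\ge c\mu$ such that, with*

$$W_k(u)=\int u^2\,d\omega+\int ku^2\,d\mu,$$

*we have $W_k+\xi\in\mathcal D$ for all $\xi\in C(T)^*$ and all $k\in C_0$ with $\|k\|_\infty<\eta$. Then every trap-free pair has the support property.*

Members of $\mathcal D$ will come from rapidly oscillating functions $f$ with a few narrow peaks. We describe these by random variables. For a bounded random variable $Z$, let $N(Z)$ be the norm of any measurable function on $T$ with the same law. For $H\ge\|Z\|_\infty$, let $Z^\tau$ equal $H$ on an independent event of probability $\tau$ and $Z$ elsewhere. Then $N(Z^\tau)$ decreases as $\tau\downarrow0$, and we put

$$\tilde N(H,Z)=\lim_{\tau\downarrow0}N(Z^\tau).$$

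The function $\tilde N$ is convex, positively homogeneous, and nondecreasing in $H$ and $|Z|$.

LEMMA 2.3. (i) *If $Z_j\to Z$ in law and $\|Z_j\|_\infty\to H$, then $N(Z_j)\to\tilde N(H,Z)$. In particular, $N(Z)=\tilde N(\|Z\|_\infty,Z)$.*

(ii) *$\tilde N$ is jointly continuous in $H$ and the law of $Z$.*

(iii) *$N$ is equivalent to the maximum norm if and only if $\tilde N(1,0)>0$. If it is not, then $\tilde N(H,Z)=N(Z)$.*

LEMMA 2.4. *Let $(X,\rho)$ be a random pair, where $X$ has law $\mu$ and $\rho$ is real and bounded. Let $x_1,\dots,x_s\in T$ be distinct, and let $H_i>\|\rho\|_\infty$. Then there are $f_j\in C(T)$ with*

$$N(f_j-u)\to\tilde N\Big(\max_i\,(H_i+|u(x_i)|),\ \rho-u(X)\Big),$$

*uniformly on compact sets of functions satisfying $\|\rho\|_\infty+\|u\|_\infty\le\min_iH_i$. In particular, if $N$ is not equivalent to the maximum norm, then $u\mapsto N(\rho-u(X))$ belongs to $\mathcal D$.*

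## 3. THE APPROXIMATION PROBLEM

Let $\vartheta$ be uniformly distributed on $(-1,1)$. We call $Y=Q(\vartheta)$ *regular* if $Q\in C^3[-1,1]$ is odd and $Q'>0$. Then $Y$ has an even positive $C^2$ density $\pi$ on $[-m,m]$, where $m=Q(1)$. Every bounded symmetric variable $Z$ is a limit in law of regular ones with $m\to\|Z\|_\infty$. A *cut-off* is an even function $\zeta\in C_c^\infty(-m,m)$ with $0\le\zeta\le1$.

LEMMA 3.1. *Let $Y$ be regular, $H>m$, and $h(y)=y\zeta(y)$ with a cut-off $\zeta$. Let $\|\varphi\|_\infty\|h\|_\infty\le\frac12$, and let $(X,Y')$ have the law*

$$(1+\varphi(x)h(y))\,\pi(y)\,\mu(dx)\,dy. \tag{3.1}$$

*Then, as $\varepsilon\downarrow0$, uniformly for bounded $u\in C(T)$ and $w\in\mathbb R$,*

$$\tilde N\big(H+\varepsilon w,\ Y'-\varepsilon u(X)\big)=\tilde N\big(H+\varepsilon w,\ Y-\varepsilon\ell_\varphi(u)h(Y)\big)+o(\varepsilon).$$

We first treat norms which are not equivalent to the maximum norm. The $L_2$-norm drops out at the next step.

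LEMMA 3.2. *Let $N$ be neither equivalent to the maximum norm nor a multiple of the $L_2$-norm. Then there is a regular $Y$ such that*

(i) *$\Lambda(h)=\frac{d}{dt}N(Y+th(Y))\big|_{t=0}$ exists for all odd $h\in C[-m,m]$ and is linear in $h$;*

(ii) *$\Lambda(\chi''/\pi)\ne0$ for some odd $\chi\in C_c^\infty(-m,m)$.*

For this $Y$ put $D(t)=N(Y+t)-N(Y)$. The function $D$ is even, convex, and nonnegative. There are two possibilities.

LEMMA 3.3. *If $D(t)/t^2$ is unbounded as $t\to0$, then every trap-free pair has the support property.*

LEMMA 3.4. *If $D(t)/t^2$ is bounded as $t\to0$, then the hypothesis of Theorem 2.1 holds.*

Together they give our first main result.

THEOREM 3.1. *Let $N$ be neither equivalent to the maximum norm nor a multiple of the $L_2$-norm. For a nonempty locally compact set $M\subset C(T)$, the following are equivalent:*

(i) *$M$ is relatively open in its convex hull;*

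(ii) *no $f\in C(T)$ has a spurious approximation in $M$;*

(iii) *the $f$ without a spurious approximation in $M$ are dense in $C(T)$.*

*If $M$ is also closed, these conditions hold exactly when $M$ is convex.*

For parametrized families we use two assumptions.

ASSUMPTION A.1. *$F:A\to C(T)$ is continuously Fréchet differentiable.*

ASSUMPTION A.2. *$A$ is connected, $p\ge2$, and $F'(a)$ is injective for all $a\in A$.*

COROLLARY 3.1. *Let $N$ be as in Theorem 3.1, let A.1 hold, and let $r$ be the largest rank of $F'(a)$. If $F(A)$ lies in no affine space of dimension $r$, then all $f$ in a nonempty open set have a spurious approximation.*

For norms equivalent to the maximum norm, the peaks of $f$ can be used to enforce interpolation conditions.

LEMMA 3.5. *Let $N$ be equivalent to the maximum norm but not a multiple of it. Then there is a sublinear function $\Gamma:\mathbb R^2\to\mathbb R$, nondecreasing in each variable and with $\Gamma(1,0)>0$ and $\Gamma(0,1)>0$, which has the following property. Let*

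$$w(u)=\max_{1\le i\le s}\,(|u(x_i)|-r_i)$$

*with distinct $x_i\in T$ and real $r_i$, and let $\varphi\ne0$ and $e\in\mathbb R$. Then $\Gamma(\lambda w,\ e+\ell_\varphi)\in\mathcal D$ for all large $\lambda$.*

THEOREM 3.2. *Let $N$ be a multiple of neither the $L_2$-norm nor the maximum norm, and let A.1 and A.2 hold. Then the following are equivalent:*

(i) *$F(A)$ is an open subset of a $p$-dimensional affine space;*

(ii) *for every $f\in C(T)$, every stationary point solves (1.1);*

(iii) *the $f$ without a spurious approximation are dense in $C(T)$.*

*If* (i) *fails, there are a compact set $K\subset A$, a point $b\in A$, and a nonempty open set of functions $f$ for which*

$$z(b)<\min_Kz<\min_{\partial K}z. \tag{3.2}$$

COROLLARY 3.2. *If (3.2) holds, there are $\delta>0$ and a nonempty open set of starting points from which every descent method with steps shorter than $\delta$ stays in $K$, and hence stays away from the optimal value.*

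This applies to the algorithms of [12, Theorem 3.1] with a sufficiently small step bound. Their compactness assumption is then satisfied. By the Weierstrass theorem, $f$ can be chosen to be a polynomial.

COROLLARY 3.3. *Let A.1 and A.2 hold. Each of the following conditions forces $N$ to be the maximum norm:*

(a) *$F(A)$ lies in no affine space of dimension $p$, and for every $f$ every stationary point solves (1.1);*

(b) *$F$ is of class $C^2$, $F(A)$ lies in no affine space of dimension $p(p+3)/2$, and the $f$ without a spurious approximation are dense.*

*Remark* 3.1. Let $T$ be an interval. Consider the rational functions of a fixed type with denominator degree at least one, or the exponential sums of a fixed positive length. A small patch around a nondegenerate member satisfies A.2 and spans an infinite-dimensional space. By (b) and the classical theory [4], *these families are free of spurious approximations in the maximum norm and, up to a factor, in no other rearrangement-invariant norm.*

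## 4. GENERAL DISCUSSION

Efimov and Stechkin [8] proved that approximatively compact Chebyshev sets in $L_q$, $1<q<\infty$, are convex. They deduced that best rational approximations in these spaces need not be unique. Braess [5] gave a nonuniqueness proof which includes $q=1$. Vlasov (see [15]) showed that boundedly compact Chebyshev sets are suns, and suns in smooth spaces are convex. Tsar'kov [14] proved the convexity of boundedly compact suns in $L_1$. A recent account of this theory is [1].

The absence of spurious solutions does not imply uniqueness or the sun property, as spheres in $L_2$ show. In Euclidean space it is closely related to Banchoff's spherical two-piece property [2]. The bound $p(p+3)/2$ is known from the theory of taut immersions [6], and Wolfe [17] constructed functions with many locally best $L_2$-approximations. The $L_2$ part of Corollary 3.3 is therefore not new. Spurious minima of particular neural networks are studied, for example, in [7].

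Several ingredients of the proofs are borrowed. The fixed point step in Theorem 2.1 is Vlasov's device. Replacing an oscillating function by a random one goes back to Young [18]. Treating a functional of the law locally as an integral functional is the idea of Machina's local utility [10]. The creation of a local minimum by a small kink, which resembles Lemma 3.3, occurs in a statistical setting in [16].

Four examples show the role of the assumptions.

1. *The $L_2$-norm.* Let $F$ be the stereographic parametrization of the unit sphere of a three-dimensional subspace. On this sphere $\|f-u\|_2^2$ is an affine function of $u$, so its local minima are global.

2. *The maximum norm.* See Remark 3.1.

3. *One parameter.* Let $T=[0,1]$, $N=\frac45\|\cdot\|_\infty+\frac15\|\cdot\|_1$, and $F(a)(x)=2a+x\sin a$. Since $1\le\partial F/\partial a\le3$, the function $\|f-F(a)\|_\infty$ first decreases and then increases, with slopes of modulus at least $1$. The function $\|f-F(a)\|_1$ has Lipschitz constant at most $3$. Hence $z$ has a single local minimizer. So $p\ge2$ is needed in Theorem 3.2, and inequivalence to the maximum norm is needed in Theorem 3.1.

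4. *Norms with atoms.* Let $F$ be Lipschitz on an open cube, with $F(a)(x_i)=a_i$ for $i\le p$. Use the monotone norm $\sum_i|g(x_i)|+\delta\|g\|_\infty$ with small $\delta>0$. A local minimizer must interpolate $f$ at the $x_i$, and it is then global. So rearrangement invariance cannot be replaced by monotonicity.

We do not classify the families in the two exceptional norms, nor the one-parameter families in norms equivalent to the maximum norm. We also leave open when every stationary point is merely locally best. The functions $f$ constructed here may lie far from the family.

## APPENDIX 1

Let $Z^*$ be the decreasing rearrangement of $|Z|$, and let $Z^{**}(t)=t^{-1}\int_0^tZ^*$ for $0<t\le1$.

THEOREM 5.1 ([3, Chap. 2, Theorem 4.6]). *If $Z_1^{**}\le Z_2^{**}$, then $N(Z_1)\le N(Z_2)$.*

Consequently $Z_1^{**}\le Z_2^{**}+\delta$ implies $N(Z_1)\le N(Z_2)+\delta$. Since $tZ^{**}(t)=\min_{s\ge0}\big(st+E(|Z|-s)_+\big)$, the theorem applies whenever $E\Phi(Z_1)\le E\Phi(Z_2)$ for all even convex $\Phi$.

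THEOREM 5.2 (Mazur; [11, Theorem 1.20]). *A continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set.*

THEOREM 5.3 (Mazur, Schauder; [13]). *In a Banach space, the closed convex hull of a nonempty compact set is compact, and every continuous map of this hull into itself has a fixed point.*

THEOREM 5.4 ([9, §47]). *A nondegenerate metric continuum contains a nondegenerate subcontinuum which misses any prescribed point. In a compact metric space containing no nondegenerate continuum, every point has arbitrarily small neighborhoods which are open and closed.*

We also use two elementary facts. A convex function of one variable has a second order Taylor expansion at almost every point. Every $\xi\in C(T)^*$ is a limit, uniformly on compact sets, of functionals $\ell_\varphi$ with $\ell_\varphi(1)=\xi(1)$. For the latter, approximate $\xi$ by finitely many point masses and spread each over a small ball.

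## APPENDIX 2

*Proof of Lemma* 2.1. Let $(\varphi_j)_{j\ge1}$ be dense in the unit ball of $C(T)$, and put

$$\langle u,v\rangle_0=\sum_j2^{-j}\ell_{\varphi_j}(u)\,\ell_{\varphi_j}(v).$$

This is an inner product whose norm satisfies $\|u\|_0\le\|u\|_1$. Each functional $\langle v,\cdot\rangle_0$ has the form $\ell_\varphi$.

Let $B$ be a compact neighborhood in $M$ of $u_1\in M$. If $v\in\operatorname{conv}M_1$ is close enough to $u_1$, then a point $u_0\in B$ nearest to $v$ in $\|\cdot\|_0$ does not lie on $\partial B$. On $B$ we have

$$2\langle v-u_0,u-u_0\rangle_0\le\|u-u_0\|_0^2\le\|u-u_0\|_1^2.$$

By the support property, $\langle v-u_0,u-u_0\rangle_0\le0$ on $M_1$, and hence on its convex hull. Taking $u=v$ gives $v=u_0\in M$. ∎

*Proof of Lemma* 2.2. Let $\Sigma_1,\Sigma_2$ be the sets of minimizers. Let $u^*$ have maximal $L_2$-norm in their union, and put $\varphi=-u^*$. Then $u^*$ is the only minimizer of $\ell_\varphi$ on the union, so the minima of $\ell_\varphi$ on $\Sigma_1$ and $\Sigma_2$ differ. The claim follows because, by compactness,

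$$\min_{B_i}(q+\delta\ell_\varphi)=\min_{B_i}q+\delta\min_{\Sigma_i}\ell_\varphi+o(\delta).\qquad∎$$

*Proof of Theorem* 2.1. We may assume $\eta\le c/2$, so that each $W_k$ is positive definite. Let $\mathcal Q\subseteq\mathcal D$ consist of the functions $\alpha W_k+\xi+\beta$ with $\alpha>0$ and $k\in C_0$, $\|k\|_\infty<\eta$.

(a) *A function $q\in\mathcal Q$ has only one minimizer on each of its wells $B$.*

Suppose that $u_+$ and $u_-$ are minimizers with $u_\pm(x)=y_0\pm\gamma$ for some $x\in T$ and $\gamma>0$. Approximate the measure $\omega/\omega(T)-\delta_x$, which has total mass zero, by $k'\mu$ with $k'\in C_0$. This gives a function

$$r(u)=\int k'u^2\,d\mu-\frac1{\omega(T)}\int u^2\,d\omega+2y_0u(x)-y_0^2$$

with $|r(u)+(u(x)-y_0)^2|<\gamma^2/2$ on $B$.

For small $\delta>0$ we have $q+\delta r\in\mathcal Q$. This function is smaller than $\min_Bq-\delta\gamma^2/2$ at $u_\pm$. It exceeds that number on $\partial B$ and at all $u\in B$ with $u(x)=y_0$. Hence

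$$B_\pm=\{u\in B\mid\pm(u(x)-y_0)\ge0\}$$

are wells of $q+\delta r$ with disjoint sets of minimizers. By Lemma 2.2, some member of $\mathcal Q$ has two wells with different minima. This contradicts (2.1).

(b) Suppose now that the support property fails. After a translation, $u_0=0$, and $\ell=\ell_\varphi$ belongs to a proximal normal at $0$ and is positive somewhere on $M_1$. Put

$$\sigma(k)=\inf\{W_k(u)/\ell(u)\mid u\in M_1,\ \ell(u)>0\}.$$

For $s>0$ we claim that

$$W_k-s\ell\ge0\text{ near }0\text{ in }M\quad\Longrightarrow\quad s\le\sigma(k). \tag{6.1}$$

Indeed, for $0<s'<s$ we then have $W_k-s'\ell\ge(1-s'/s)W_k$ near $0$. A small compact neighborhood of $0$ is therefore a well with minimum $0$. By (2.1), $W_k-s'\ell\ge0$ on $M_1$, which proves (6.1).

Since $\varphi$ is a proximal normal, (6.1) gives $\sigma(k)>0$. The function $\sigma$ is finite, concave, and bounded below on an open ball of $C_0$, hence continuous. By Theorem 5.2 we can fix a $k$ at which it is Gâteaux differentiable. Put

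$$q=W_k-\sigma(k)\ell,\qquad\Sigma=\{u\in M\mid q(u)=0\}.$$

Then $q\ge0$ on $M_1$ and $0\in\Sigma$.

(c) *Some neighborhood $B$ of $0$ in $M$ is a well of $q$.*

Every $u\in\Sigma\setminus\{0\}$ attains the infimum $\sigma(k)$. Hence the derivative of $\sigma$ in a direction $k'\in C_0$ equals $\int k'u^2\,d\mu/\ell(u)$. This determines the function $u^2/\ell(u)$ up to an additive constant. The equation $W_k(u)/\ell(u)=\sigma(k)$ determines the constant. So $v=u/\sqrt{\ell(u)}$ has the same square for all $u\in\Sigma\setminus\{0\}$.

Each value $v(x)$ depends continuously on $u$ and has at most two possibilities. Thus $v$, and with it $u=\ell(v)v$, is constant on every connected subset of $\Sigma\setminus\{0\}$. By Theorem 5.4, $\Sigma$ contains no nondegenerate continuum, and $0$ lies in an arbitrarily small compact, relatively open subset of $\Sigma$. A sufficiently small compact neighborhood $B$ of this subset in $M$ satisfies $\partial B\cap\Sigma=\varnothing$.

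(d) For $v$ in the closed convex hull of $B$, let $q_v(u)=q(u)-\delta W_k(u-v)$. If $\delta>0$ is small, then $q_v\in\mathcal Q$ and $B$ is a well of $q_v$ for all these $v$. By (a), $q_v$ has a unique minimizer on $B$, which therefore depends continuously on $v$.

Theorem 5.3 yields a $v\in B$ which minimizes $q_v$, that is,

$$q(u)-\delta W_k(u-v)\ge q(v)\qquad\forall u\in B.$$

Taking $u=0$ shows that $v=0$. Hence $(1-\delta)W_k-\sigma(k)\ell\ge0$ on $B$. By (6.1), $\sigma(k)/(1-\delta)\le\sigma(k)$, a contradiction. ∎

*Proof of Lemma* 2.3. (i) We have $Z_j^{**}\to Z^{**}$ uniformly on each interval $[t_0,1]$ with $t_0>0$. The function $(Z^\tau)^{**}$ equals $H$ on $(0,\tau]$ and is everywhere at least $Z^{**}$. Hence $Z_j^{**}\le(Z^\tau)^{**}+o(1)$. Theorem 5.1 gives $\limsup N(Z_j)\le N(Z^\tau)$ for every $\tau$.

Conversely, let $\delta>0$ and choose $t_0$ with $Z^{**}(t_0)\ge\|Z\|_\infty-\delta$. For large $j$, monotonicity gives $Z_j^{**}\ge Z^{**}-2\delta$ on all of $(0,1]$. Also $Z_j^{**}\ge H-\delta$ on some interval $(0,t_j]$. For such $j$ and sufficiently small $\tau$, it follows that $(Z^\tau)^{**}\le Z_j^{**}+3\delta$. Thus $\tilde N(H,Z)\le N(Z_j)+3\delta$.

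(ii) If $H_j\to H$ and $Z_j\to Z$ in law, apply (i) to the variables $Z_j^{\tau_j}$ formed with $H_j$, where $\tau_j\to0$ sufficiently fast.

(iii) We have $N(Z)\ge\tilde N(1,0)\|Z\|_\infty$. By (i), the norms of continuous peaks of height one with shrinking supports tend to $\tilde N(1,0)$. This proves the first claim. If $\tilde N(1,0)=0$, then $N(Z^\tau-Z)\to0$, which proves the second. ∎

*Proof of Lemma* 2.4. Partition $T$ into finitely many Borel sets of diameter less than $1/j$. On each set of positive measure, choose a measurable function whose law is the conditional law of $\rho$ given that $X$ lies in this set. This is possible because $\mu$ is atomless. Lusin's theorem then gives continuous $f_j$ with $|f_j|\le\|\rho\|_\infty$ and $(X,f_j(X))\to(X,\rho)$ in law.

The set $T$ has no isolated points. We can therefore modify $f_j$ in shrinking balls around the $x_i$ so that, in the $i$th ball, $|f_j|\le H_i$ and both values $\pm H_i$ occur. Then $f_j-u\to\rho-u(X)$ in law, and

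$$\|f_j-u\|_\infty\to\max_i\,(H_i+|u(x_i)|).$$

Lemma 2.3 gives convergence for each $u$. It is uniform on compact sets because the functions $N(f_j-\cdot)$ have Lipschitz constant one. ∎

*Quantile functions.* The *symmetrization* of $Z$ is its product with an independent fair random sign. It has the same values of $N$ and $\tilde N$ as $Z$. For a symmetric law with continuous distribution function $S$, put $Q_S(v)=S^{-1}((1+v)/2)$. Then $Q_S(\vartheta)$ has this law.

Let $\Pi$ be the distribution function of a regular $Y$. Suppose that $S_\varepsilon\to\Pi$ and $S_\varepsilon'\to\pi$ locally uniformly on $(-m,m)$, that $h$ is continuous, and that $\delta_\varepsilon\to0$. For a second family $\bar S_\varepsilon$ of such distribution functions, the mean value theorem gives

$$\bar S_\varepsilon-S_\varepsilon=\delta_\varepsilon(\pi h+o(1))\quad\Longrightarrow\quad Q_{\bar S_\varepsilon}-Q_{S_\varepsilon}=-\delta_\varepsilon(h\circ Q+o(1)). \tag{6.2}$$

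Both sides are meant locally uniformly in the respective open intervals. If $\bar S_\varepsilon=S_\varepsilon$ outside a fixed compact subinterval, the quantile functions agree near $\pm1$. The conclusion is then uniform on $(-1,1)$.

We write $\Delta_tG(y)=\frac12\big(G(y+t)+G(y-t)\big)$.

*Proof of Lemma* 3.1. Since $h\pi$ is odd, $X$ has law $\mu$, and $|Y'|$ has the law of $|Y|$. Let $G$ be the even, compactly supported primitive of $h\pi$. The symmetrization of $Y'-\varepsilon u(X)$ has the distribution function

$$S(y)=\int\Delta_{\varepsilon u}\Pi(y)\,d\mu+\frac12\int\varphi\,\big[G(y+\varepsilon u)-G(y-\varepsilon u)\big]\,d\mu .$$

This equals $\Pi+\varepsilon\ell_\varphi(u)h\pi+O(\varepsilon^2)$ locally uniformly in $(-m,m)$. Moreover $|Q_S-Q|\le\varepsilon\|u\|_\infty$ everywhere. By (6.2),

$$Q_S(\vartheta)=Z_\varepsilon+\varepsilon V_\varepsilon,\qquad Z_\varepsilon=Y-\varepsilon\ell_\varphi(u)h(Y),$$

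where the $V_\varepsilon$ are uniformly bounded and tend to $0$ in probability.

Since $H>m$, the convex functions $g(t)=\tilde N(H+\varepsilon w,Z_\varepsilon+tV_\varepsilon)$ are defined on a fixed interval $[-r,r]$ for small $\varepsilon$. By Lemma 2.3(ii), $g(0)$ and $g(\pm r)$ all tend to $\tilde N(H,Y)$. Hence

$$|g(\varepsilon)-g(0)|\le\frac\varepsilon r\max_\pm|g(\pm r)-g(0)|=o(\varepsilon).$$

The argument allows $u$ and $w$ to vary boundedly with $\varepsilon$, which gives the uniformity. ∎

*Proof of Lemma* 3.2. The function $n(Q)=N(Q(\vartheta))$ is convex and continuous on the separable Banach space of odd $C^3$ functions. By Theorem 5.2, its points of Gâteaux differentiability are dense in the open convex cone $\mathcal O=\{Q\mid Q'>0\}$. At these points (i) holds, because $N$ is Lipschitz for the maximum norm and smooth odd directions are uniformly dense among continuous ones.

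Suppose that (ii) fails at every such point. An odd $\psi\in C_c^\infty(-m,m)$ has the form $\chi''$, with $\chi$ as in (ii), whenever $\int y\psi\,dy=0$. Hence there is a constant $\beta$ with

$$\Lambda(h)=\beta\,E[Yh(Y)]$$

for all $h=\psi/\pi$ with $\psi$ odd and in $C_c^\infty(-m,m)$. This extends to all odd continuous $h$. Indeed, $|\Lambda(h)|\le N(h(Y))$, and by Lemma 2.3 the norm $N$ is continuous under bounded convergence in law.

Taking $h(y)=y$ gives $\beta=N(Y)/EY^2$. With the inner product of $L_2(-1,1)$, the subgradient inequality now reads

$$n(P)\ge n(Q)\,\langle P,Q\rangle/\langle Q,Q\rangle .$$

By continuity it holds for all $P,Q\in\mathcal O$. So $R(Q)=n(Q)/\langle Q,Q\rangle^{1/2}$ satisfies $R(P)\ge R(Q)\cos\angle(P,Q)$. By symmetry, the increments of $\log R$ along a segment in $\mathcal O$ are of second order. Thus $R$ is constant.

It follows that $N$ is a multiple of the $L_2$-norm on regular variables. By Lemma 2.3 the same holds for all bounded variables, contrary to the hypothesis. ∎

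*Proof of Lemma* 3.3. Suppose, after a translation, that $\ell=\ell_\varphi$ satisfies $\ell(u)\le C\|u\|_1^2$ near $0\in M$, with $C>0$, while $\ell(u_1)>0$ for some $u_1\in M_1$.

We have $\Lambda(\mathrm{id})=N(Y)>0$ and $|\Lambda(\mathrm{id}-h)|\le N(Y-h(Y))$. So we can choose $h(y)=y\zeta(y)$ with $\Lambda(h)>0$. Rescale $\varphi$ so that $\|\varphi\|_\infty\|h\|_\infty\le\frac12$, take the law (3.1), and put

$$q(u)=N(Y'-\varepsilon u(X))-N(Y).$$

Then $q(0)=0$, and $q\in\mathcal D$ by Lemma 2.4. Lemma 3.1 gives $q(u_1)=-\varepsilon\ell(u_1)\Lambda(h)+o(\varepsilon)$. We fix $\varepsilon>0$ so small that $q(u_1)<0$.

To bound $q$ from below, condition on $|Y'|=y$ and put $s=\operatorname{sign}Y'$. Then

$$|Y'-\varepsilon u(X)|=|y-\varepsilon h(y)\ell(u)+\varepsilon V|,\qquad V=h(y)\ell(u)-su(X),$$

and $V$ has conditional mean zero. The conditional law of $(X,s)$ is at least half the product of $\mu$ and the law of a fair sign. Hence, conditionally, $E|V|\ge\frac12\|u\|_1$.

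With $\kappa=\frac14\|u\|_1$ it follows that

$$E(\pm V-t)_+\ge\kappa-t\ge\tfrac12(\kappa-t)\qquad(0\le t\le\kappa).$$

Therefore every convex function has at least as large a mean under $V$ as under $\kappa s'$, where $s'$ is an independent fair sign. Theorem 5.1 yields

$$N(Y'-\varepsilon u(X))\ge N\big(|Y|-\varepsilon\ell(u)h(|Y|)+\varepsilon\kappa s'\big).$$

If $\ell(u)\le0$, dropping the middle term does not increase the right side, since $\Delta_t\Phi$ is nondecreasing on $[0,\infty)$ for even convex $\Phi$. If $\ell(u)>0$, dropping it changes the norm by at most $\varepsilon\|h\|_\infty\ell(u)$. Consequently

$$q(u)\ge D\big(\tfrac14\varepsilon\|u\|_1\big)-C'\|u\|_1^2,\qquad C'=\varepsilon\|h\|_\infty C,$$

on a compact neighborhood $B_0$ of $0$ in $M$.

By hypothesis there are arbitrarily small $t>0$ with $D(\varepsilon t/4)>C't^2$. Choose one with $t<\min_{\partial B_0}\|\cdot\|_1$ and $-C't^2>q(u_1)$. Let $B=\{u\in B_0\mid\|u\|_1\le t\}$. Then $q>0=q(0)$ on $\partial B$, and $q>q(u_1)$ on $B$. This contradicts (2.1). ∎

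*Proof of Lemma* 3.4. We let $\varepsilon\to0$ along a sequence for which the convex functions $D(\varepsilon t)/\varepsilon^2$ converge locally uniformly to an even convex function $d(t)$.

The quantile expansion fails at the ends of the support of $Y$. We therefore place the extreme values of $Y$ near one point $x_0\in T$.

(a) *The joint law.* Let $O$ be a small ball in $T$ around $x_0$, and let $\nu$ be the normalized restriction of $\mu$ to $O$. Choose a cut-off $\zeta$, equal to $1$ on the support of $\chi$, such that

$$\tau:=\int(1-\zeta)\pi\,dy\le\tfrac12\mu(O).$$

Then $\mu'=(\mu-\tau\nu)/(1-\tau)$ is a probability measure with $\mu'\ge\frac12\mu$. For $k\in C_0$ and $\varphi\in C(T)$, let $(X,Y')$ have the law

$$(1-\zeta)\pi\,\nu(dx)\,dy+\zeta\pi\,\mu'(dx)\,dy+\big(k(x)\chi'(y)+\tfrac12\varepsilon\varphi(x)\chi''(y)\big)\,\mu(dx)\,dy. \tag{6.3}$$

The sum of the last two terms is nonnegative if $\|k\|_\infty<\eta$ and $\varepsilon$ is small, where $\eta>0$ depends only on $\pi$ and $\chi$. The law of $X$ is $\mu$. So $u\mapsto N(Y'-\varepsilon u(X))$ lies in $\mathcal D$.

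Regard (6.3) as a mixture of its first term and the remainder. For $t\ge0$, let $Z_t$ equal $Y'-\varepsilon t$ on the first component and $Y'-\varepsilon u(X)$ on the other. On the first component, $Y'$ is symmetric and independent of $X\in O$. For convex $\Phi$, the value $\Delta_t\Phi(y)$ increases with $|t|$. Theorem 5.1 therefore gives

$$N(Z_{t_-})\le N(Y'-\varepsilon u(X))\le N(Z_{t_+}),\qquad t_-=\inf_O|u|,\quad t_+=\sup_O|u|. \tag{6.4}$$

(b) *The expansion.* Let $S$ be the distribution function of the symmetrization of $Z_t$. That of $Y+\varepsilon t$ is $\Delta_{\varepsilon t}\Pi$. With a primitive $\Pi_0$ of $\zeta\pi$, we have exactly

$$\begin{aligned}S-\Delta_{\varepsilon t}\Pi={}&\int(\Delta_{\varepsilon u}-\Delta_{\varepsilon t})\Pi_0\,d\mu'+\int k\,\Delta_{\varepsilon u}\chi\,d\mu\\&+\frac\varepsilon4\int\varphi\,\big[\chi'(\cdot+\varepsilon u)-\chi'(\cdot-\varepsilon u)\big]\,d\mu .\end{aligned}$$

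For small $\varepsilon$ this vanishes outside a fixed compact subinterval of $(-m,m)$. Since $\int k\,d\mu=0$, it equals

$$\frac{\varepsilon^2}2\Big[(\zeta\pi)'\Big(\int u^2\,d\mu'-t^2\Big)+\chi''\int(ku^2+\varphi u)\,d\mu\Big]+o(\varepsilon^2),$$

uniformly for bounded $u$ and $t$. Thus (6.2) applies in its uniform version.

The quantile function of $\Delta_{\varepsilon t}\Pi$ is within $\varepsilon t$ of $Q$. If $\|Y_\varepsilon-Y\|_\infty\to0$ and $\delta\to0$, then

$$\delta^{-1}\big(N(Y_\varepsilon+\delta h(Y))-N(Y_\varepsilon)\big)\to\Lambda(h).$$

To see this, enclose the quotient between those with fixed steps $\pm r$, pass to the limit, and let $r\to0$. We conclude that

$$\frac{N(Z_t)-N(Y)}{\varepsilon^2}\to d(t)+c_\zeta\Big(\int u^2\,d\mu'-t^2\Big)+c_1\int(ku^2+\varphi u)\,d\mu, \tag{6.5}$$

where

$$c_\zeta=-\tfrac12\Lambda\big((\zeta\pi)'/\pi\big),\qquad c_1=-\tfrac12\Lambda(\chi''/\pi)\ne0.$$

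The convergence is uniform for bounded $u$ and $t$, because the directions $h$ involved stay in a bounded subset of a space of dimension at most two.

For $u=1$, $t=0$, and $k=\varphi=0$, Theorem 5.1 gives $N(Y)\le N(Z_0)\le N(Y+\varepsilon)$. Hence $0\le c_\zeta\le d(1)$.

(c) *Passage to the limit.* Let $O$ shrink to $x_0$ along a sequence for which $c_\zeta\to c$. Then $\mu'\to\mu$ in total variation, and $t_\pm\to|u(x_0)|$ uniformly for $u$ in compact sets. Use (6.4) and (6.5), and absorb $c_1$ into $k$, $\varphi$, and $\eta$. We find that $\mathcal D$ contains

$$\gamma(u(x_0))+\int(c+k)u^2\,d\mu+\xi(u),\qquad\gamma(t)=d(t)-ct^2,$$

for $k\in C_0$ with $\|k\|_\infty<\eta$ and for all $\xi=\ell_\varphi$. Since $\mathcal D$ is closed, the same is true for all $\xi\in C(T)^*$.

Choose $t_0$ at which $\gamma$ has a second order Taylor expansion. Substitute $t_0+\lambda u$ for $u$, and remove the constant term. Choose $\xi$ so that the linear term is $\lambda^2$ times a prescribed functional. Divide by $\lambda^2$ and let $\lambda\downarrow0$. This shows that, for a fixed real $\beta$, all functions

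$$\beta u(x_0)^2+\int(c+k)u^2\,d\mu+\xi(u)$$

belong to $\mathcal D$. They are convex, so the measures $\beta\delta_{x_0}+(c+k)\mu$ are nonnegative. As $\mu$ is atomless, $\beta\ge0$ and $c+k\ge0$ for all admissible $k$. Hence $c>0$, and we can take $\omega=\beta\delta_{x_0}+c\mu$. ∎

*Proof of Theorem* 3.1 *and Corollary* 3.1. Lemmas 3.2–3.4, Theorem 2.1, and Lemma 2.1 show that, for the norms in question,

$$(M,M_1)\text{ trap-free}\quad\Longrightarrow\quad M\text{ is relatively open in }\operatorname{conv}M_1. \tag{6.6}$$

With $M_1=M$ and Remark 2.1, this proves (iii) ⇒ (i). Under (i), a local minimizer on $M$ is a local minimizer of a convex function on $\operatorname{conv}M$, and hence a global one. So (i) ⇒ (ii) ⇒ (iii). If $M$ is also closed, then (i) makes it open and closed in the connected set $\operatorname{conv}M$.

For the corollary, take a point at which $F'$ has rank $r$. There are $x_1,\dots,x_r\in T$ such that the functions $F(\cdot)(x_i)$ have independent differentials at this point. Complete them to $C^1$ coordinates on an open cube. Since $r$ is the maximal rank, $F$ does not depend on the remaining coordinates.

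Let $M$ be the image of the cube. The linear map $u\mapsto(u(x_i))_{i\le r}$ carries $M$ homeomorphically onto an open cube in $\mathbb R^r$. So $M$ contains no simplex of dimension $r+1$. Under the hypothesis of the corollary, it is therefore not relatively open in $\operatorname{conv}F(A)$. By (6.6), the pair $(M,F(A))$ has a trap. This gives a spurious approximation for an open set of $f$. ∎

*Proof of Lemma* 3.5. Put $\theta_0=\tilde N(1,0)>0$. If $\tilde N(H,Y)=\theta_0H$ held for all regular $Y$ and all $H>m$, Lemma 2.3 would give $N=\theta_0\|\cdot\|_\infty$. So for some regular $Y$ the convex nondecreasing function

$$\Psi(t)=\tilde N(1,tY),\qquad0\le t\le1/m,$$

is not constant.

We claim that $\Psi$ has a supporting line $\theta+\beta t$, with $\theta,\beta>0$, at some $t_0\in(0,1/m)$. If $\Psi'(0+)>0$, a supporting line at any sufficiently small $t_0$ will do. Otherwise, minimize $\Psi(t)-\beta t$ for a small $\beta>0$. The minimum is attained in the open interval and is at least $\theta_0-\beta/m>0$.

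By homogeneity, $\tilde N(H,tY)\ge\theta H+\beta t$, with equality at $(1,t_0)$. Replace $Y$ by $t_0Y$. The one-sided directional derivative of $\tilde N$ at $(1,Y)$ is sublinear, and it is positive in the directions $(1,0)$ and $(0,Y)$.

Let $h(y)=y\zeta(y)$. As $\zeta\to1$, the derivative in the direction $(0,Y-h(Y))$ tends to $0$. Indeed, it is nonnegative and bounded by a difference quotient with a fixed step, to which Lemma 2.3(ii) applies. So for a suitable $\zeta$ the derivative in the direction $(0,h(Y))$ is positive. Define $\Gamma(w,t)$ as the derivative in the direction $(w,th(Y))$. It is sublinear and nondecreasing, and $\Gamma(1,0),\Gamma(0,1)>0$.

For large $\lambda$, take the law (3.1) with $-\varphi/\lambda$ in place of $\varphi$. Apply Lemma 2.4 with $\rho=Y'/\varepsilon$ and $H_i=1/\varepsilon-r_i$, and then Lemma 3.1. Letting $\varepsilon\to0$ gives $\Gamma(w,\ell_\varphi/\lambda)\in\mathcal D$.

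As $\mu$ is atomless, there is a $u^*\in C(T)$ which vanishes at all $x_i$ and satisfies $\ell_\varphi(u^*)=e$. Translate by $u^*$ and multiply by $\lambda$. ∎

*Proof of Theorem* 3.2. Under (i), the set $F(a)+F'(a)\mathbb R^p$ contains $F(A)$ for every $a$, which gives (ii). Local minimizers are stationary [12, Corollary 3.1], so (ii) implies (iii). Condition (3.2) is open in $f$ and produces a spurious approximation. It therefore remains to prove (i) under the assumption that (3.2) never occurs.

Near each point of $A$ there are $C^1$ coordinates of the form $a_i=F(a)(x_i)$, $i=1,\dots,p$. The map $F$ is a homeomorphism of an open coordinate cube onto its image $M$. By our assumption, $(M,F(A))$ is trap-free for every such cube.

It suffices to show that each such $M$ lies in a $p$-dimensional affine space. This space is then locally constant, hence constant on the connected set $A$, and $F$ is an open map into it.

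If $N$ is not equivalent to the maximum norm, the claim follows from (6.6) as in the proof of Corollary 3.1. So let $N$ be equivalent to the maximum norm.

(a) *In every coordinate system of the above form, $F$ is affine along the coordinate lines.*

We translate the family so that a given point has coordinates $0$. Choose $r>0$ so that the closed cube $K_0=[-2r,2r]^p$ lies in the chart, and put

$$w(u)=\max\big(|u(x_1)|,\dots,|u(x_{p-1})|,\ |u(x_p)|-r\big).$$

Since $p\ge2$, we have $w\ge0$. The zero set of $w\circ F$ in $K_0$ is the segment $I=\{0\}^{p-1}\times[-r,r]$.

Suppose that $F(0,t_0)$, with $|t_0|<r$, is not on the line through the points $F(0,\pm r)$. Then some $\ell=\ell_\varphi$ is larger at $F(0,t_0)$ than at both $F(0,\pm r)$. Put

$$K_\pm=\{a\in K_0\mid\pm(a_p-t_0)\ge0\}.$$

By Lemma 2.2, we may also assume that the minima of $\ell\circ F$ on $I\cap K_+$ and $I\cap K_-$ differ.

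Choose $e$ with $e+\ell>0$ on $F(K_0)$, and let $q_\lambda=\Gamma(\lambda w,e+\ell)$. As $\lambda\to\infty$, the functions $q_\lambda\circ F$ increase to $\Gamma(0,1)(e+\ell\circ F)$ on $I$ and to $+\infty$ on $K_0\setminus I$. By monotonicity, their minima over compact sets converge to the minima of this limit.

The boundary of $K_\pm$ meets $I$ only at $(0,t_0)$. So for large $\lambda$ the sets $F(K_\pm)$ are wells of $q_\lambda$ with different minima. This contradicts Lemma 3.5 and (2.1).

Thus $F(I)$ lies on a line. Since $F(a)(x_p)=a_p$, the map $F$ is affine on $I$.

(b) By (a), $F$ is on a coordinate cube a polynomial of degree at most one in each variable. Suppose that a mixed second derivative, say $\partial_1\partial_2F(a)(x)$, is nonzero for some $a$ and $x$.

Keep $a_3,\dots,a_p$ fixed. Move $(a_1,a_2)$ to a point at which both $\partial_1F(a)(x)$ and $\partial_2F(a)(x)$ are nonzero. The level curve of $F(\cdot)(x)$ through this point is an arc of a nondegenerate hyperbola in the $(a_1,a_2)$-plane.

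This arc is also a coordinate line of the system belonging to the points $x_1,x,x_3,\dots,x_p$. By (a), $F$ maps a piece of it into a line. Evaluation at $x_1$ and $x_2$ shows that this piece of the hyperbola is straight, which is impossible.

All second derivatives of $F$ therefore vanish, and $F$ is affine on the cube. ∎

*Proof of Corollary* 3.2. Choose $c$ with $\min_Kz<c<\min_{\partial K}z$. The compact set $\{a\in K\mid z(a)\le c\}$ has a positive distance $\delta$ from the complement of $K$. A descent step shorter than $\delta$ cannot leave this set. It contains the nonempty open set $\{a\in K\mid z(a)<c\}$. ∎

*Proof of Corollary* 3.3. By Theorem 3.2 and the normalization $N(1)=1$, only the $L_2$-norm has to be excluded. Fix $a\in A$. In case (a), let $V$ be the span of the first derivatives of $F$ at $a$. In case (b), let it be the span of the first and second derivatives.

By the dimension hypothesis, some $F(b)-F(a)$ has a nonzero component $\rho$ orthogonal to $V$. For $f=F(a)+s\rho$ we have

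$$z(a')^2-z(a)^2=\|F(a')-F(a)\|_2^2-2s\,\ell_\rho\big(F(a')-F(a)\big).$$

For large $s$ this is negative at $a'=b$. In case (a), the point $a$ is nevertheless stationary.

In case (b), the last term is $o(|a'-a|^2)$, so $a$ is a strict local minimizer. Then (3.2) holds for a small ball $K$ around $a$, and it persists for all nearby $f$. Both conclusions contradict the respective hypotheses. ∎
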